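# The Largest Share of Covariance Information Retained by Many Binary Outcomes of a Multivariate Normal Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much Fisher information about the covariance matrix can survive when each of the $m$ components of a normal vector is reduced to a binary outcome. The retained share is averaged over all directions of the covariance matrix. If all outcomes have the same fixed probability $p$, then the supremum of this share over positive-definite correlation matrices has an explicit limit as $m\to\infty$, and constant correlation matrices attain it. Independent components attain it if and only if $p_c\le p\le 1-p_c$, where $p_c\approx0.081$. As $p\to0$, the limit is of order $p$, while independence gives order $p^2\ln^2p$. For unequal probabilities, we prove an upper bound that is uniform over correlation matrices.

## 1 Introduction

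The likelihood of a multivariate probit model consists of multivariate normal (MVN) probabilities. Dolgikh and Potanin (2026a) differentiate these probabilities with respect to the integration limits and the covariances, and they bound the derivatives of the log-probabilities pointwise. Dolgikh and Potanin (2026b) add sharp growth orders for second derivatives. The constants in these bounds depend on the dimension and on the covariance matrix. The precision of an estimator is governed by the expected squares of the first derivatives, that is, by the Fisher information. This suggests a question: **which correlation matrix lets binary outcomes retain the largest share of the information about the covariances?**

In low dimensions, the cost of dichotomization is classical. One binary outcome retains at most $2/\pi$ of the information about a mean (Cox, 1957), and Kipnis and Duchi (2017) extend this bound to adaptive one-bit measurements. Two independent components cut at their medians retain $4/\pi^2$ of the information about their correlation (Blomqvist, 1950). Meng and Schmidt (1985) study further losses in the bivariate probit model under partial observability.

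In higher dimensions, Stein (2015) gives lower bounds on the information in binary Gaussian data. Dirksen et al. (2022) bound the errors of one-bit covariance estimators. Barnes et al. (2020) give upper bounds for arbitrary $m$-bit messages, but for covariances these have the same order $m^2$ as the full information. The closest extremal result is due to Shevchenko et al. (2022). They show that independent signs are optimal for the linear reconstruction of a standard normal vector when there are no more signs than components. This concerns first moments, whereas the covariance score is quadratic. To our knowledge, the extremal problem for covariances has not been considered.

We solve this problem as $m\to\infty$ for outcomes with a common fixed probability, with the information averaged over all directions. The optimization over all correlation matrices reduces to the choice of one constant correlation coefficient. The best coefficient is zero when the probability lies between about $0.081$ and $0.919$, and it is positive otherwise. Independence remains asymptotically optimal for unequal probabilities that all lie in this interval. For rare outcomes, correlation raises the retained share by an arbitrarily large factor.

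Section 2 defines the efficiency, and Section 3 illustrates it. Section 4 states the main results and deduces them from the lemmas of the next two sections. Section 5 derives formulas for the efficiency, and Section 6 proves the bounds.

## 2 Multivariate normal distribution and binary outcomes

Let $X=(X_1,\dots,X_m)\sim\mathrm N(\mu,\Sigma)$ be a row vector with positive-definite $\Sigma$. We observe $Y=(Y_1,\dots,Y_m)$, where $Y_i=\mathbb I(X_i\le x_i)$. The mean $\mu$ and the finite limits $x_i$ are known. Denote by $R$ the correlation matrix and by $h_i=(x_i-\mu_i)/\sqrt{\Sigma_{ii}}$ the standardized limits.

Throughout, $\eta$ is a standard normal variable with density $\phi$ and distribution function $\Phi$. Thus $\mathbb P(Y_i=1)=\Phi(h_i)$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are Euclidean and Frobenius.

Put $P_y=\mathbb P(Y=y)$. The information in $Y$ about the $m(m+1)/2$ free elements of $\Sigma$ is
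$$
\mathcal I_Y=\sum_{y\in\{0,1\}^m}P_y\,(\nabla_\Sigma\ln P_y)^T\,\nabla_\Sigma\ln P_y .
$$
Let $\mathcal I_X$ be the corresponding matrix when $X$ itself is observed. The eigenvalues of $\mathcal I_X^{-1}\mathcal I_Y$ lie in $[0,1]$ and do not depend on the parametrization. We call their average the *efficiency*:
$$
e_m(h,R)=\frac{2}{m(m+1)}\operatorname{tr}\left(\mathcal I_X^{-1}\mathcal I_Y\right). \tag{1}
$$
By Lemma 5.2.1, it depends only on $h=(h_1,\dots,h_m)$ and $R$. A scalar $h$ means that all limits are equal.

In probit models, the variances are usually fixed and the means are estimated. Fixing the variances removes $m$ directions. Estimating the means lowers $\mathcal I_Y$ by a matrix of rank at most $m$ and leaves $\mathcal I_X$ unchanged. Each step changes the trace in (1) by at most $m$. Hence the efficiency changes by $O(1/m)$, and both theorems below also hold under that convention.

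The results are expressed through the probit weight
$$
w(u)=\frac{\phi(u)^2}{\Phi(u)(1-\Phi(u))}
$$
and the functions
$$
\gamma(h,r)=\mathbb E\,w\!\left(\frac{h-\sqrt r\,\eta}{\sqrt{1-r}}\right)^{2},\qquad \Gamma(h)=\max_{0\le r<1}\gamma(h,r). \tag{2}
$$
The maximum exists because $\gamma$ is positive, is continuous in $r$, and tends to zero as $r\to1$. Both functions are even in $h$.

## 3 Examples

### 3.1 Independent components

If $R=I$ and all limits equal $h$, then the efficiency tends to $w(h)^2$ (Lemma 5.3.1). For outcome probabilities $0.5$, $0.01$ and $0.001$, this is approximately $0.405$, $0.005$ and $0.00013$.

### 3.2 Constant correlation

Let $R_r$ be the matrix whose correlation coefficients all equal $r\in[0,1)$. Then the efficiency tends to $\gamma(h,r)$, again by Lemma 5.3.1. For probability $0.01$ and $r=0.5$, this is approximately $0.009$. For probability $0.001$ and $r=0.7$, it is approximately $0.0009$, about seven times the value under independence. These numbers are only illustrations.

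The gain comes from the common factor. When the factor is extreme, all outcomes become informative together, and so do all their pairs.

## 4 Efficiency analysis

By Lemma 6.3.1, the equation
$$
(w^2)''(h)+h\,(w^2)'(h)=0 \tag{3}
$$
has exactly one positive root $h_c$. Put $p_c=\Phi(-h_c)$. Numerically, $h_c\approx1.398$ and $p_c\approx0.081$.

### 4.1 Arbitrary outcome probabilities

**Theorem 4.1.1.** *There is an absolute constant $C$ such that, for all $m$, all $h\in\mathbb R^m$ and all positive-definite correlation matrices $R$,*
$$
e_m(h,R)\le\left(\frac1m\sum_{i=1}^m\sqrt{\Gamma(h_i)}\right)^2+Cm^{-1/5}\le\frac4{\pi^2}+Cm^{-1/5}.
$$
*If all outcome probabilities lie in $[p_c,1-p_c]$, then $e_m(h,R)\le e_m(h,I)+Cm^{-1/5}$.*

**Proof of Theorem 4.1.1.** The first inequality follows from Lemma 6.2.1. The second follows from $w\le2/\pi$ (Lemma 5.4.1). If all $|h_i|\le h_c$, then $\Gamma(h_i)=w(h_i)^2$ by Lemma 6.3.1, and Lemma 5.3.1 gives the last claim. $\square$

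### 4.2 Equal outcome probabilities

**Theorem 4.2.1.** *Let all outcomes have the same fixed probability $p=\Phi(h)\in(0,1)$. Then*
$$
\lim_{m\to\infty}\ \sup_R\ e_m(h,R)=\Gamma(h),
$$
*where $R$ ranges over the positive-definite $m\times m$ correlation matrices. Moreover:*

1. *The limit is attained by $R_r$ for any $r$ that maximizes (2).*
2. *The limit is attained by $R=I$ if and only if $p_c\le p\le1-p_c$.*
3. *As $p\to0$, we have $\Gamma(h)\sim c_*p$, with the positive constant $c_*$ of (16). The limit under independence satisfies $w(h)^2\sim4p^2\ln^2p$. Every maximizing $r$ satisfies $1-r\asymp1/\ln(1/p)$.*

**Proof of Theorem 4.2.1.** By Theorem 4.1.1, the upper limit is at most $\Gamma(h)$. By Lemma 5.3.1, $e_m(h,R_r)\to\gamma(h,r)$ for each $r$. This proves the limit and the first claim. The other two claims follow from Lemmas 6.3.1 and 6.4.1. $\square$

## 5 Formulas for the efficiency

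### 5.1 Useful known results

We use three published facts.

*Hargé's inequality* (Hargé, 2004, Theorem 1.1). Let $Z$ be a standard normal vector, $K$ a convex set of positive probability, and $a$ a unit vector. For every convex function $\chi$ on $\mathbb R$,
$$
\mathbb E\left[\chi\big(\langle a,Z-\mathbb E(Z\mid Z\in K)\rangle\big)\,\middle|\,Z\in K\right]\le\mathbb E\,\chi(\eta). \tag{4}
$$
In particular, $\operatorname{Cov}(Z\mid Z\in K)\preceq I$.

*Gebelein's inequality* (Gebelein, 1941). If $X_1,X_2$ are jointly normal with correlation $\rho$, then any square-integrable $f_1(X_1)$ and $f_2(X_2)$ satisfy
$$
|\operatorname{Cov}(f_1(X_1),f_2(X_2))|\le|\rho|\sqrt{\operatorname{Var}f_1(X_1)\operatorname{Var}f_2(X_2)}. \tag{5}
$$

*Khinchine's representation* (Feller, 1971, Section V.9). A variable with a nonincreasing density on $(0,\infty)$ is distributed as the product of some $\zeta\ge0$ and an independent uniform variable on $[0,1]$. If it is bounded, its third central moment is therefore
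$$
\tfrac14\mathbb E\zeta^3-\tfrac12\mathbb E\zeta^2\,\mathbb E\zeta+\tfrac14(\mathbb E\zeta)^3=\tfrac14\mathbb E\left[\zeta(\zeta-\mathbb E\zeta)^2\right]\ge0. \tag{6}
$$

### 5.2 Conditional second moments

Here we rewrite (1) without derivatives. The proof uses the standard fact that the score of incomplete data is the conditional expectation of the complete score (Orchard and Woodbury, 1972).

**Lemma 5.2.1.** *Let $X=\mu+ZA$, where $Z$ is an $n$-variate standard normal row vector and $A^TA=\Sigma$. Then*
$$
e_m(h,R)=\frac{\mathbb E\|M\|_F^2}{m(m+1)},\qquad M=\mathbb E\left(Z^TZ\mid Y\right)-I. \tag{7}
$$

**Proof of Lemma 5.2.1.** First let $A=\Sigma^{1/2}$. Parametrize the covariance matrices as $\Sigma^{1/2}(I+\Theta)\Sigma^{1/2}$ with symmetric $\Theta$. At the origin, the score of $X$ in the direction $\Theta$ is $\frac12\operatorname{tr}(\Theta(Z^TZ-I))$, and its variance is $\frac12\|\Theta\|_F^2$. The score of $Y$ is $\frac12\operatorname{tr}(\Theta M)$. In an orthonormal basis of the symmetric matrices, we get $\mathcal I_X=\frac12I$ and $\operatorname{tr}\mathcal I_Y=\frac14\mathbb E\|M\|_F^2$. This gives (7).

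For general $A$, an orthogonal transformation turns $Z$ into $((X-\mu)\Sigma^{-1/2},Z')$, where $Z'$ is independent of $X$. It preserves $\|M\|_F$, and the entries of $M$ that involve $Z'$ vanish. $\square$

### 5.3 Independence and constant correlation

Here we calculate the limits used in Section 3.

**Lemma 5.3.1.** *Uniformly in $h\in\mathbb R^m$,*
$$
e_m(h,I)=\left(\frac1m\sum_{i=1}^m w(h_i)\right)^2+O(1/m).
$$
*For fixed scalars $h$ and $r\in[0,1)$, we have $e_m(h,R_r)\to\gamma(h,r)$.*

**Proof of Lemma 5.3.1.** By Jensen's inequality, each entry of $M$ has second moment at most $2$.

For $R=I$, take $Y_i=\mathbb I(Z_i\le h_i)$. The variable $\mathbb E(Z_i\mid Y_i)$ takes the values $-\phi(h_i)/\Phi(h_i)$ and $\phi(h_i)/(1-\Phi(h_i))$, so its second moment is $w(h_i)$. By independence, $\mathbb EM_{ij}^2=w(h_i)w(h_j)$ for $i\ne j$. This proves the first claim and the case $r=0$.

For $r>0$, take independent standard normal variables $Z_0,Z_1,\dots$ and put
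$$
U=\frac{h-\sqrt r\,Z_0}{\sqrt{1-r}},\qquad Y_i=\mathbb I(Z_i\le U).
$$
Apply (7) to $Z=(Z_0,\dots,Z_m)$. By symmetry, $e_m(h,R_r)=\mathbb EM_{12}^2+O(1/m)$.

The averages of the $Y_i$ converge almost surely to $\Phi(U)$, so the infinite sequence of outcomes determines $Z_0$. Martingale convergence and conditional independence give, in $L^2$,
$$
M_{12}=\mathbb E(Z_1Z_2\mid Y_1,\dots,Y_m)\to\mathbb E(Z_1\mid Z_0,Y_1)\,\mathbb E(Z_2\mid Z_0,Y_2).
$$
The second moment of the limit is $\mathbb E\,w(U)^2=\gamma(h,r)$. $\square$

### 5.4 Probit weight

Here we collect the properties of $w$. Write $w(u)=e^{-\psi(u^2)}$, and let $\kappa_j(v)$ be the $j$-th derivative of $\psi$ at $v\ge0$. Define $\omega$ on $[0,1]$ by $\omega(\Phi(u))=w(u)$ and $\omega(0)=\omega(1)=0$. Put $s(u)=|w'(u)|/\sqrt{w(u)}$.

**Lemma 5.4.1.** *With $\alpha=2/\pi$,*
$$
\kappa_1(0)=1-\alpha,\qquad\kappa_2(0)=\tfrac23\alpha-\alpha^2,\qquad\kappa_3(0)=-\tfrac7{15}\alpha+2\alpha^2-2\alpha^3. \tag{8}
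$$
*For all $v\ge0$,*
$$
0.363<\kappa_1<\tfrac12,\qquad0<\kappa_2<0.0192,\qquad\kappa_3\le0,\qquad\kappa_4\ge-2\kappa_2^2. \tag{9}
$$
*The function $\omega$ is concave, and*
$$
w(u)\le\alpha e^{-0.363u^2},\qquad s(u)^2\le\alpha u^2e^{-u^2/3}<1. \tag{10}
$$

**Proof of Lemma 5.4.1.** We start from an identity of Owen (1956):
$$
\Phi(u)(1-\Phi(u))=\frac1\pi\int_0^1\frac{e^{-u^2(1+t^2)/2}}{1+t^2}\,dt.
$$
Both sides equal $1/4$ at zero and have the derivative $\phi(u)(1-2\Phi(u))$. Hence
$$
e^{\psi(v)}=2\int_0^1\frac{e^{v(1-t^2)/2}}{1+t^2}\,dt.
$$
So $\kappa_j(v)$ is the $j$-th cumulant of $(1-t^2)/2$ when the density of $t$ is proportional to the last integrand.

At $v=0$, the moments satisfy $\mathbb Et^{2j}+\mathbb Et^{2j+2}=2\alpha/(2j+1)$. This gives
$$
\mathbb Et^2=2\alpha-1,\qquad\mathbb Et^4=1-\tfrac43\alpha,\qquad\mathbb Et^6=\tfrac{26}{15}\alpha-1,
$$
and (8) follows. Its three values are $0.363380\ldots$, $0.019128\ldots$ and $-0.002544\ldots$

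The bounds $\kappa_1<1/2$ and $\kappa_2>0$ are immediate. Also $\kappa_4\ge-2\kappa_2^2$, since the fourth central moment is at least $\kappa_2^2$. The variable $y=t^2/2$ has a decreasing density on $(0,1/2)$, proportional to $y^{-1/2}(1+2y)^{-1}e^{-vy}$. Thus (6) gives $\kappa_3\le0$. So $\kappa_1$ increases and $\kappa_2$ does not increase, which completes (9).

The inequalities (10) follow from $w(0)=\alpha$, from (9), and from $s(u)^2=4u^2\kappa_1^2w(u)\le u^2w(u)$.

Finally, with $v=u^2$,
$$
\phi(u)^2\,\omega''(\Phi(u))=w''(u)+uw'(u)=w(u)\left[2v\kappa_1(2\kappa_1-1)-4v\kappa_2-2\kappa_1\right]<0.
$$
Since $\omega$ is continuous at the endpoints, it is concave on $[0,1]$. $\square$

## 6 Bounds

### 6.1 Conditional expectation

Here we reveal the outcomes one at a time and bound the squared norm of the conditional mean. The cross terms are handled by the dyadic decomposition familiar from the Rademacher–Menshov inequality. Put $\ell=\lceil\log_2m\rceil$.

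**Lemma 6.1.1.** *Let $Z$ be a standard normal vector, $a_1,\dots,a_m$ any unit vectors, and $u_1,\dots,u_m$ real numbers. Put*
$$
Y_j=\mathbb I(\langle a_j,Z\rangle\le u_j),\qquad g=\mathbb E(Z\mid Y),\qquad\rho_{ij}=\langle a_i,a_j\rangle.
$$
*Then, for every $b\ge0$,*
$$
\mathbb E\left(b+\|g\|^2\right)^2\le\Big(b+\sum_jw(u_j)\Big)^2+2m(3+2\ell)^2+2\sum_{i,j}|\rho_{ij}|\,s(u_i)s(u_j).
$$

**Proof of Lemma 6.1.1.** Write $\mathbb E_j$ for the expectation given $Y_1,\dots,Y_j$. Each value of these outcomes restricts $Z$ to a convex set, so (4) applies to $\mathbb E_j$. Define
$$
g_j=\mathbb E_jZ,\qquad\xi_j=g_j-g_{j-1},\qquad p_j=\mathbb E_{j-1}Y_j,\qquad q_j=\Phi(u_j).
$$

First, we show that
$$
\mathbb E_{j-1}\|\xi_j\|^2\le\omega(p_j),\qquad\mathbb E_{j-1}\|\xi_j\|^4\le3. \tag{11}
$$
Let $d=\mathbb E_{j-1}[(Z-g_{j-1})Y_j]$. If $d=0$, then $\xi_j=0$. Otherwise $0<p_j<1$ and
$$
\xi_j=\frac{Y_j-p_j}{p_j(1-p_j)}\,d,\qquad\mathbb E_{j-1}\|\xi_j\|^2=\frac{\|d\|^2}{p_j(1-p_j)}.
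$$
Put $\tau=\langle d,Z-g_{j-1}\rangle/\|d\|$ and $t=\Phi^{-1}(1-p_j)$. By (4),
$$
\|d\|=\mathbb E_{j-1}(\tau Y_j)\le\mathbb E_{j-1}(\tau-t)_++tp_j\le\mathbb E(\eta-t)_++tp_j=\phi(t).
$$
This is the first inequality in (11). The second follows from $\|\xi_j\|=|\mathbb E_j\tau|$, Jensen's inequality, and (4) for the fourth power.

Next, put $c_j=\omega'(q_j)=w'(u_j)/\phi(u_j)$, so that $c_j^2\operatorname{Var}Y_j=s(u_j)^2$. Concavity gives $\omega(p_j)\le w(u_j)+c_j(p_j-q_j)$. Expanding $\|g\|^2=\|\sum_j\xi_j\|^2$ and using (11), we get
$$
\|g\|^2\le\sum_jw(u_j)+T,\qquad T=T_1+2T_2-T_3+T_4, \tag{12}
$$
where
$$
\begin{aligned}
T_1&=\sum_j\left(\|\xi_j\|^2-\mathbb E_{j-1}\|\xi_j\|^2\right),&T_2&=\sum_{i<j}\langle\xi_i,\xi_j\rangle,\\
T_3&=\sum_jc_j(Y_j-p_j),&T_4&=\sum_jc_j(Y_j-q_j).
\end{aligned}
$$

All four terms have mean zero. The terms $T_1$ and $T_3$ are sums of martingale differences, so
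$$
\mathbb ET_1^2\le3m,\qquad\mathbb ET_3^2\le\sum_js(u_j)^2\le m.
$$
By (5), $\mathbb ET_4^2\le\sum_{i,j}|\rho_{ij}|s(u_i)s(u_j)$.

To bound $T_2$, extend the sequence $\xi_j$ by zeros to length $2^\ell$. For a dyadic block $J$ of at least two indices, let $\xi_J^-$ and $\xi_J^+$ be the sums over its left and right halves. Each pair $i<j$ is split between the halves of exactly one block. Hence $T_2=\sum_J\langle\xi_J^-,\xi_J^+\rangle$.

If the left half of $J$ ends at index $k$, then
$$
\mathbb E_k\langle\xi_J^-,\xi_J^+\rangle=0,\qquad\mathbb E_k\langle\xi_J^-,\xi_J^+\rangle^2\le\mathbb E_k\langle\xi_J^-,Z-g_k\rangle^2\le\|\xi_J^-\|^2,
$$
by Jensen's inequality and (4). The terms from blocks of the same length are therefore orthogonal. Their sum has second moment at most $\sum_j\mathbb E\|\xi_j\|^2\le m$. There are $\ell$ lengths, so $\mathbb ET_2^2\le\ell^2m$.

Combining these estimates gives
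$$
\mathbb ET^2\le2m(3+2\ell)^2+2\sum_{i,j}|\rho_{ij}|s(u_i)s(u_j).
$$
Add $b$ to both sides of (12). Both sides are nonnegative, so they may be squared. Taking expectations and using $\mathbb ET=0$ proves the lemma. $\square$

Taking expectations in (12) also gives $\mathbb E\|g\|^2\le\sum_jw(u_j)$. Since $g$ is the standardized score for the mean, correlation never improves the analogue of (1) for $\mu$. The gain in Theorem 4.2.1 is specific to $\Sigma$.

### 6.2 Efficiency

Here we make the last sum in Lemma 6.1.1 small by conditioning on the leading principal components. This device was used in multiple testing by Fan et al. (2012).

**Lemma 6.2.1.** *For all $h\in\mathbb R^m$ and all positive-definite correlation matrices $R$,*
$$
e_m(h,R)\le\left(\frac1m\sum_{i=1}^m\sqrt{\Gamma(h_i)}\right)^2+12m^{-1/5}+\frac{2(3+2\ell)^2+1}{m}.
$$

**Proof of Lemma 6.2.1.** Take $X=ZR^{1/2}$ with limits $h$. Put $g=\mathbb E(Z\mid Y)$ and $S=I-\operatorname{Cov}(Z\mid Y)$. Then $M=g^Tg-S$, and $0\preceq S\preceq I$ by (4). Hence
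$$
\|M\|_F^2=\|g\|^4-2gSg^T+\|S\|_F^2\le\|g\|^4+m. \tag{13}
$$

Let $V$ be the projection of $Z$ onto the eigenvectors of $R$ whose eigenvalues exceed $m^{1/5}$. Since $\operatorname{tr}R=m$, their number $k$ is at most $m^{4/5}$. Put $W=Z-V$. The matrix $\Sigma_c=\operatorname{Cov}(X\mid V)$ keeps only the remaining eigenvalues, so $\|\Sigma_c\|_F^2\le m^{6/5}$.

Its diagonal elements $\sigma_i^2$ are positive. Otherwise the $i$-th coordinate vector would lie in the span of the leading eigenvectors, which would give $R_{ii}>1$. Define
$$
U_i=\frac{h_i-(VR^{1/2})_i}{\sigma_i},\qquad\rho_{ij}=\frac{\Sigma_{c,ij}}{\sigma_i\sigma_j}.
$$

By Jensen's inequality,
$$
\mathbb E\|g\|^4\le\mathbb E\|\mathbb E(Z\mid V,Y)\|^4=\mathbb E\left(\|V\|^2+\|\mathbb E(W\mid V,Y)\|^2\right)^2.
$$
Given $V$, the vector $W$ is standard normal on the complementary subspace. Apply Lemma 6.1.1 to it, with limits $U_i$ and $b=\|V\|^2$. This gives
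$$
\mathbb E\|g\|^4\le\mathbb E\Big(\|V\|^2+\sum_iw(U_i)\Big)^2+2m(3+2\ell)^2+2\sum_{i,j}|\rho_{ij}|\,\mathbb E[s(U_i)s(U_j)]. \tag{14}
$$

Consider the first term. We have $\mathbb E\,w(U_i)^2=\gamma(h_i,1-\sigma_i^2)\le\Gamma(h_i)\le1$ and $\mathbb E\|V\|^4=k(k+2)\le4m^{8/5}$. By Minkowski's inequality, this term is at most
$$
\Big(2m^{4/5}+\sum_i\sqrt{\Gamma(h_i)}\Big)^2\le\Big(\sum_i\sqrt{\Gamma(h_i)}\Big)^2+8m^{9/5}.
$$

In the last term, $\rho_{ij}$ may be large when the conditional variances are small. This is offset by the bound
$$
\mathbb E\,s(U_i)^2\le2\sigma_i.
$$
If $\sigma_i^2\ge1/2$, it follows from $s<1$. Otherwise the density of $U_i$ is at most $\sigma_i/\sqrt\pi$, and integrating (10) gives $3\sqrt3\,\sigma_i/\pi<2\sigma_i$.

Now use the Cauchy–Schwarz inequality, then $|\rho_{ij}|\le|\rho_{ij}|^{1/2}$, and then Jensen's inequality. The last term of (14) is at most
$$
4\sum_{i,j}|\rho_{ij}|\sqrt{\sigma_i\sigma_j}\le4\sum_{i,j}|\Sigma_{c,ij}|^{1/2}\le4m^2\left(\frac{\|\Sigma_c\|_F^2}{m^2}\right)^{1/4}\le4m^{9/5}.
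$$
The lemma follows from (7), (13) and (14). $\square$

### 6.3 Critical probability

Here we determine exactly when the maximum in (2) is at $r=0$.

**Lemma 6.3.1.** *Equation (3) has exactly one positive root $h_c$. If $|h|\le h_c$, then $\gamma(h,r)$ is strictly decreasing in $r$, so $\Gamma(h)=w(h)^2$. If $|h|>h_c$, then $\Gamma(h)>w(h)^2$.*

**Proof of Lemma 6.3.1.** Put $D(u)=(w^2)''(u)+u(w^2)'(u)$. The argument $U_r$ of $w$ in (2) is normal with mean $h/\sqrt{1-r}$ and variance $r/(1-r)$. Differentiation and Gaussian integration by parts give
$$
\frac{\partial\gamma(h,r)}{\partial r}=\frac{\mathbb E\,D(U_r)}{2(1-r)}. \tag{15}
$$
With $v=u^2$, direct differentiation of $w^2=e^{-2\psi(v)}$ gives
$$
D(u)=4e^{-2\psi(v)}\left(vB(v)-\kappa_1(v)\right),\qquad B=4\kappa_1^2-\kappa_1-2\kappa_2.
$$

First, we bound the derivatives of $H_\theta=B-\theta\kappa_1$ for $0\le\theta\le5/9$. By (9),
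$$
\begin{aligned}
H_\theta'&=(8\kappa_1-1-\theta)\kappa_2-2\kappa_3\ge\kappa_2>0,\\
H_\theta''&=8\kappa_2^2+(8\kappa_1-1-\theta)\kappa_3-2\kappa_4\le12\kappa_2^2\le\min\left(0.0045,\ H_\theta'/3\right).
\end{aligned}
$$
By (8), $B(0)=0.12654\ldots$ and $B'(0)=0.04156\ldots$, so $B(0)>3B'(0)$. The case $\theta=0$ shows that $B$ and $B-3B'$ are nondecreasing. Thus $B>0$ and $B'\le B/3$ for all $v\ge0$.

Next, we locate the root. By (8), $H_{5/9}(0)<-0.075$ and $H_{5/9}'(0)<0.031$. Taylor's formula gives
$$
H_{5/9}(9/5)<-0.075+1.8\cdot0.031+1.62\cdot0.0045<0.
$$
Hence $vB-\kappa_1\le\frac95H_{5/9}(v)<0$ for $v\le9/5$. For $v\ge4$, we have $vB-\kappa_1>4B(0)-1/2>0$. So there is a root $v_c>9/5$.

The function $H=H_{1/v_c}$ vanishes at $v_c$. Therefore
$$
vB(v)-\kappa_1(v)=(v-v_c)B(v)+v_cH(v)=(v-v_c)Q(v),
$$
where
$$
Q(v)=B(v)+v_c\int_0^1H'\big(v_c+t(v-v_c)\big)\,dt.
$$
The bounds above give $Q>0$ and $Q'\le Q/3$. In particular, the root is unique and $h_c=\sqrt{v_c}$. If $|h|>h_c$, then $D(h)>0$, and (15) shows that $\gamma(h,r)>w(h)^2$ for small $r>0$.

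Finally, let $h^2\le v_c$. Write
$$
D(u)=(v-v_c)\,e^{-7v/18}\,G(v),\qquad G(v)=4Q(v)\,e^{-2\psi(v)+7v/18}.
$$
The positive function $G$ decreases, because
$$
(\ln G)'\le\tfrac13+\tfrac7{18}-2\kappa_1<\tfrac{13}{18}-0.726<0.
$$
So $(v-v_c)G(v)\le(v-v_c)G(v_c)$ on both sides of $v_c$, and
$$
\mathbb E\,D(U_r)\le G(v_c)\,\mathbb E\left[(U_r^2-v_c)\,e^{-7U_r^2/18}\right].
$$

Let $0<r<1$ and $\Delta=1-2r/9$. Weighting the law of $U_r$ by $e^{-7u^2/18}$ gives a normal law with mean $h\sqrt{1-r}/\Delta$ and variance $r/\Delta$. Its second moment is $(h^2(1-r)+r\Delta)/\Delta^2$. Since $v_c>9/5$,
$$
h^2(1-r)+r\Delta<v_c(1-r)+\tfrac59v_cr=v_c\left(1-\tfrac49r\right)\le v_c\Delta^2.
$$
The second moment is thus smaller than $v_c$. Hence $\mathbb E\,D(U_r)<0$, and (15) completes the proof. $\square$

### 6.4 Rare outcomes

Here we find the size of the gain in the tails. Put $\lambda(u)=w(u)^2/\phi(u)$ and
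$$
c_*=\max_{\beta>0}\ \beta\,\mathbb E\,\lambda(\beta+\eta). \tag{16}
$$

**Lemma 6.4.1.** *The constant $c_*$ is finite and positive. As $p=\Phi(-|h|)\to0$,*
$$
\Gamma(h)\sim c_*p,\qquad w(h)^2\sim4p^2\ln^2p,
$$
*and every maximizer in (2) satisfies $1-r\asymp1/\ln(1/p)$.*

**Proof of Lemma 6.4.1.** Let $h>0$ and $\sigma=\sqrt{1-r}$. For $r>0$, the density of $U_r$ is
$$
\frac\sigma{\sqrt r}\,\phi\!\left(\frac{h-\sigma u}{\sqrt r}\right)=\frac{\sigma\phi(h)}{\phi(u)}\cdot\frac1{\sqrt r}\,\phi\!\left(\frac{u-\sigma h}{\sqrt r}\right).
$$
With $\beta=\sigma h\in(0,h]$, this gives
$$
\frac h{\phi(h)}\,\gamma(h,r)=\beta\,\mathbb E\,\lambda\!\left(\beta+\sqrt{1-\beta^2/h^2}\,\eta\right), \tag{17}
$$
which also holds for $r=0$.

By (10), $\lambda(u)\le2e^{-u^2/5}$. So the right-hand side of (17) is at most $2\beta e^{-\beta^2/7}$. As $h\to\infty$, it converges to the positive continuous function $\beta\,\mathbb E\lambda(\beta+\eta)$, uniformly on bounded sets of $\beta$. Its maximum therefore converges to $c_*\in(0,\infty)$, and its maximizers stay in a compact subset of $(0,\infty)$.

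The claims now follow from $\phi(h)/h\sim p$, $h^2\sim2\ln(1/p)$ and $w(h)\sim h^2p$. $\square$

## 7 Conclusion

For many binary outcomes with a common fixed probability, we have found the largest average share of the covariance information that they can retain. Constant correlation matrices attain it in the limit. Independence does so exactly when the probability lies in $[p_c,1-p_c]$. For rare outcomes, a strong common factor raises the limiting share from order $p^2\ln^2p$ to order $p$.

These results concern the average over all directions, and the efficiency for a single covariance may behave differently. The error term in Theorem 4.1.1 has not been optimized and is too large to be useful in small dimensions. We do not claim that this theorem is sharp for unequal probabilities when some lie outside $[p_c,1-p_c]$. That case, and the corresponding problem for ordered outcomes, remain open.
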